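# Earning, Learning, and the Entropy of the Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhong, Hong, and Liu (2021) showed that a seller who observes a varying cost while learning the demand at $K$ prices can keep the expected regret bounded, provided that the cost takes finitely many values and every price is optimal for some cost. We determine how far the finiteness condition can be relaxed. We assume that costs are i.i.d., demands have finite support, and each price is optimal with positive probability. For an arbitrary cost distribution, we give an explicit function $\Psi(T)$ of the number of periods such that one tuning-free policy has regret $\Psi(T)+O(1)$ and any given policy has regret at least $\Psi(T)-O(1)$. These statements and the next two hold for almost every demand distribution. A discrete cost with finite Shannon entropy permits bounded regret wherever its levels lie. If the levels have probabilities $w_n$ and are placed independently and uniformly at random, the optimal regret is almost surely $\kappa\sum_n w_n\log\min\{1/w_n,\sqrt T\}+O(1)$, with an explicit $\kappa>0$. Finite entropy is therefore the exact condition on the probabilities that guarantees bounded regret for all placements.

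*Key words:* earning and learning; varying cost; multi-armed bandit; regret lower bound; entropy

## 1. Introduction

A firm that does not know its demand usually gives up some profit in order to learn it. A cost that changes over time can reduce this sacrifice. Different costs call for different prices, so a firm that responds to its cost also collects data on every price that is worth charging.

Zhong et al. (2021) made this precise for a menu of $K$ prices. Their UCB-Like policy has regret $O((\log T)^2)$ over $T$ periods when the cost has a bounded density. Its regret is bounded by a constant when the cost takes finitely many values and each price is optimal for one of them. They point out that real costs are quoted in units such as cents, which makes the discrete case the natural one. They leave lower bounds open.

Their results raise three questions.

- A cost quoted in cents can take thousands of values. How large must the constant bound then be?
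- A cost can be discrete without having a smallest unit, for instance when the precision of the quote varies. Is discreteness enough for bounded regret?
- Some distributions are neither discrete nor absolutely continuous. Which feature of a general cost distribution determines the regret?

We answer these questions for i.i.d. costs and finitely supported demands, when every price is optimal with positive probability. Let $\Delta(c)$ be the profit gap between the two best prices at cost $c$. We show that the optimal regret is, up to an additive constant,

$$\Psi(T)=\frac12\,\mathbb E\left[\sigma^2(c)\min\left\{\frac1{\Delta(c)},\sqrt T\right\}\right],\tag{1}$$

where $\sigma^2(c)$ is an explicit variance. The cost distribution needs no density, minimal gap, or margin condition. The lower bound applies to every policy and to all horizons at once. It holds outside a null set of demand distributions that depends on the policy. Some exception is necessary, because a policy that guesses the demand correctly has no regret.

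For a discrete cost, the size of (1) is governed by the entropy $H$ of the cost. For most demand distributions, the regret over an infinite horizon is $O(1+H)$ wherever the cost levels lie. For randomly placed levels it is $\kappa H+O(1)$. When $H=\infty$, a purely discrete cost can force unbounded regret on every policy, at rates such as $\log\log T$ or $\sqrt{\log T}$.

Section 2 reviews related work. Section 3 gives the model and the policy, and section 4 analyzes the regret. Section 5 contains examples, and section 6 concludes. The proofs are in the appendices.

## 2. Literature Review and Contributions

### 2.1. Dynamic Pricing with Demand Learning

Rothschild (1974) treated pricing from a finite menu as a multi-armed bandit (MAB) problem. For parametric demand and a fixed cost, Broder and Rusmevichientong (2012) and Keskin and Zeevi (2014) found the order of the optimal regret.

Our model is that of Zhong et al. (2021). Besides the results above, they give a forced sampling policy with regret $O(\log T)$ for continuous costs, which needs prior information on the profit functions. They allow costs to be dependent over time, which we do not. They propose lower bounds and price-dependent costs as topics for further work. Our Theorems 1 and 2 treat both.

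### 2.2. The MAB Problem

Without covariates, consistent policies have regret at least of order $\log T$ (Lai and Robbins 1985). With finitely many covariate values, or with a positive minimal gap, regret can be bounded when the optimal actions are informative enough (Sakulkar and Krishnamachari 2016, Hao et al. 2020, Papini et al. 2021). Balseiro et al. (2019) study worst-case regret in a class of problems that includes bandits with observed costs.

For continuous covariates, Woodroofe (1979) proved the asymptotic Bayes optimality of a myopic rule in a one-armed problem. The work closest to ours is Goldenshluger and Zeevi (2009). They assume that the covariate falls within $y$ of the decision boundary with probability $O(y^\alpha)$. They obtain bounded regret for $\alpha>1$, logarithmic regret for $\alpha=1$, and polynomial regret for $\alpha<1$, with worst-case lower bounds. Related results for linear bandits appear in Goldenshluger and Zeevi (2013), Bastani et al. (2021), and Song and Zhou (2022). The exponent $\alpha$ is too coarse for our questions. Every cost distribution satisfies the condition with $\alpha=1$ for almost every demand distribution (Lemma 1). Section 5.1 gives two discrete costs that both violate it for every $\alpha>1$, and only one of them permits bounded regret.

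We borrow several ideas. Turning off a confidence bonus appears in Audibert and Bubeck (2009), and Song and Zhou (2022) use it to remove a logarithmic factor from the regret of LinUCB. Information-theoretic lower bounds at almost every parameter go back to Rissanen (1984); see also Barron and Hengartner (1998). Russo and Van Roy (2016) compare one-period regret with information gain through Pinsker's inequality. Lemma 6 is a form of the Marcinkiewicz integral estimate (Stein 1970, Chapter I). The entropy condition for adding functions with tails of order $1/y$ is due to Stein and Weiss (1969).

### 2.3. Our Contributions

Under the assumptions of section 3, and in the absence of inferior prices, we make three contributions.

- First, we prove a lower bound for every cost distribution and match it up to an additive constant at almost every instance. The main difficulty is that the cost may have atoms arbitrarily close to a decision boundary. The one-period loss is then discontinuous in the estimate, and quadratic approximations are unavailable.
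- Second, we show that the finite support condition of Zhong et al. can be replaced by finite entropy, and by no weaker condition on the probabilities.
- Third, we find the optimal regret for randomly placed cost levels, with an error that is bounded in probability uniformly over the probabilities of the levels. For finite supports, this identifies the best constant in their bounded regret theorem up to such an error.

## 3. Problem Formulation and Pricing Policy

There are $K\ge2$ prices $0<p_1<\dots<p_K$. In period $t$, the firm observes a cost $c_t$, selects a price $p_{I_t}$, and observes the revenue. We allow the cost to differ across prices, so that $c=(c^{(1)},\dots,c^{(K)})$. The fraction of revenue that the firm keeps at price $p_k$ is

$$a_k(c)=1-c^{(k)}/p_k .$$

ASSUMPTION 1. *The costs are i.i.d. with distribution $\nu$. They satisfy $0\le a_k(c)\le1$ for all $k$, and $\max_k a_k(c)\ge a_0$ for a constant $a_0>0$.*

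We speak of a *common cost* when all coordinates equal one number $c\in[0,\bar c]$, where $0<\bar c\le p_1$. One can then take $a_0=1-p_1/p_K$.

ASSUMPTION 2. *The revenue at price $p_k$ takes values in a known finite set $\mathcal X_k\subset[0,1]$ with at least two elements. Its successive realizations $\Pi_k^1,\Pi_k^2,\dots$ are i.i.d. with an unknown distribution $\theta_k$. These $K$ sequences and the costs are mutually independent.*

Assumption 2 covers any bounded integer demand after rescaling. An *instance* is $\theta=(\theta_1,\dots,\theta_K)$, a point in a product of simplices. Let $\Lambda$ be the uniform probability measure on this product. "Almost every instance" refers to $\Lambda$.

Let $\pi_k$ and $v_k$ be the mean and variance of $\theta_k$. Each $\pi_k$ is a nonconstant affine function of $\theta_k$, so $\pi=(\pi_1,\dots,\pi_K)$ has a bounded density under $\Lambda$. Also, $v_k\le\pi_k$. The expected profit and the gap of $p_k$ are

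$$\mu_k(c)=\pi_ka_k(c),\qquad \Delta_k(c)=\max_j\mu_j(c)-\mu_k(c).$$

A policy may be randomized and may depend on $\nu$. Its regret is

$$\mathbf R(T)=\sum_{t\le T}r_t,\qquad r_t=\mathbb E_\theta[\Delta_{I_t}(c_t)].$$

Rank the prices by profit at cost $c$, breaking ties by index. Let $i^*(c)$ and $j^*(c)$ be the indices of the first and second. Let $\Delta(c)$ and $\Delta'(c)$ be the gaps of the second and third, with $\Delta'=\infty$ if $K=2$. Put

$$q_k=\nu\{c: i^*(c)=k,\ \Delta(c)>0\}.$$

We call $p_k$ *inferior* if $q_k=0$. When no price is inferior, we define $\Psi(T)$ by (1), with $c\sim\nu$ and

$$\sigma^2(c)=\sum_{k\in\{i^*(c),\,j^*(c)\}}\frac{a_k(c)^2\,v_k}{q_k}.$$

Thus $\sigma^2(c)/t$ is the variance of the estimated gap when each $p_k$ has been tried $q_kt$ times.

Let $T_k(t-1)$ be the number of uses of $p_k$ before period $t$, and let $\bar\pi_{k,t}$ be the average revenue from these uses. Our policy removes the bonus in the UCB-Like policy from every price that has been used more than $\sqrt t$ times.

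**Algorithm 1** Switch-Off Policy

1. In periods $1,\dots,K$, use each price once.
2. In each period $t>K$, compute
$$u_{k,t}=\bar\pi_{k,t}+\sqrt{\frac{2\log t}{T_k(t-1)}}\;\mathbb I\big(T_k(t-1)\le\sqrt t\big),$$
and select the smallest $k$ that maximizes $u_{k,t}\,a_k(c_t)$.

The policy needs no knowledge of $T$, $\nu$, or the instance.

## 4. Regret Analysis

We first identify a class of instances on which our estimates are uniform.

DEFINITION 1. *For $L\ge2$, let $\Theta_L$ be the set of instances such that*

(i) *$v_k\ge1/L$ and $q_k\ge1/L$ for all $k$;*

(ii) *$\nu(\Delta\le y)\le Ly$ for all $y>0$;*

(iii) *$\nu(\Delta'\le y)\le Ly^2$ for all $y>0$.*

Conditions (ii) and (iii) place no restriction on the cost distribution.

LEMMA 1. *For every $\nu$, almost every instance satisfies (ii) and (iii) for some $L$. Moreover, for each $\varepsilon>0$ there is an $L$, independent of $\nu$, such that $\Lambda\{\min_kq_k\ge\varepsilon,\ \theta\notin\Theta_L\}\le\varepsilon$.*

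Below, $C$ is a constant that may change from line to line. It may depend on $L$, $a_0$, $\bar c$, the prices, and the sets $\mathcal X_k$. It does not depend on $\nu$, the instance, the policy, or time. The same holds for thresholds implicit in "large $t$", and for $C_\varepsilon$, which depends on $\varepsilon$ instead of $L$. The norm $\|\cdot\|$ is the maximum norm.

For $z\in\mathbb R^K$, let $i^*(c;z)$ and $\Delta(c;z)$ be computed from $z$ in place of $\pi$. Acting as though the mean revenues were $z$ causes the expected one-period loss

$$\ell(z)=\int\Delta_{i^*(c;z)}(c)\,\nu(dc).$$

The integrand is at most $2\|z-\pi\|$, and it vanishes unless $\Delta(c)\le2\|z-\pi\|$. Hence (ii) gives

$$\ell(z)\le4L\|z-\pi\|^2.\tag{2}$$

Let $\Phi$ be the standard normal distribution function. Let $W$ have independent coordinates $W_k\sim N(0,v_k/q_k)$. Define

$$\psi_t=\int\Delta(c)\,\Phi\!\left(-\frac{\sqrt t\,\Delta(c)}{\sigma(c)}\right)\nu(dc),\qquad\rho_t=\frac{\log t}{\sqrt t},\qquad e_t=t^{-26/25}.$$

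Note that $\sum_te_t<\infty$. The next lemma says that all policies with moderate regret collect data of the same quality.

LEMMA 2. (Normal approximation). *Let $\theta\in\Theta_L$, and consider any policy and period with $\mathbf R(t)\le\sqrt t$. Let $z_t$ be an estimator such that $|z_{k,t}-\bar\pi_{k,t}|\le|\mathcal X_k|/T_k(t-1)$ whenever $T_k(t-1)\ge1$. Put $G_t=\{\|z_t-\pi\|\le\rho_t\}$. Then*

$$\big|\mathbb E_\theta[\ell(z_t)\mathbb I(G_t)]-\psi_t\big|\le Ce_t.\tag{3}$$

*If $\delta(\cdot)$ is the distance to a nonempty subset of $\mathbb R^K$, then*

$$\mathbb E_\theta\big[\min\{\delta(z_t),\rho_t\}^2\big]\le2\,\mathbb E\big[\delta(\pi+W/\sqrt t)^2\big]+Ce_t.\tag{4}$$

LEMMA 3. *For $\theta\in\Theta_L$ and $T\ge1$, we have $\big|\sum_{t\le T}\psi_t-\Psi(T)\big|\le C$ and $\Psi(T)\le C\log(1+T)$.*

### 4.1. The Regret of the Switch-Off Policy

Every non-inferior price is used at a linear rate, so its bonus soon disappears.

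LEMMA 4. *Suppose that (ii) holds and $q_k\ge1/L$. Under Algorithm 1, $\mathbb P_\theta\big(T_k(t-1)<t/(8L)\big)\le Ct^{-2}$.*

THEOREM 1. *Under Assumptions 1 and 2, Algorithm 1 satisfies $|\mathbf R(T)-\Psi(T)|\le C$ for all $\theta\in\Theta_L$ and all $T\ge1$.*

The policy also keeps a logarithmic guarantee when some prices are inferior.

PROPOSITION 1. *Suppose that Assumptions 1 and 2 hold, that (ii) holds for some $L$, and that for some $r>0$ every inferior price $p_j$ has $\Delta_j\ge r$ with $\nu$-probability one. Then Algorithm 1 has regret $O(\log T)$. The last two conditions hold at almost every instance.*

### 4.2. A Lower Bound for Every Cost Distribution

THEOREM 2. *Under Assumptions 1 and 2, every policy satisfies*

$$\int_{\Theta_L}\ \sup_{T\ge1}\big(\Psi(T)-\mathbf R(T)\big)^+\,d\Lambda\le C.$$

The idea is as follows. Suppose that a policy beats $\Psi$ on a set $B$ of instances. Draw $\theta$ from $\Lambda$, and compare the policy with the greedy decision based on the posterior mean of its own data. By Lemma 2, the greedy decision loses about $\psi_t$. The policy can do better on $B$ only if learning that $\theta\in B$ would move the posterior mean. In that case, the next observation is informative about the event $\theta\in B$. The total information about one event is bounded, and this limits the total gain.

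To formalize this, let $\mathbb P$ and $\mathbb E$ refer to the joint law of $\theta\sim\Lambda$ and the observations. Let $\mathscr F_t$ be the history through period $t$. Given $\mathscr F_{t-1}$, let $\varphi_{k,t}(c)$ be the probability that the policy selects $p_k$ at cost $c$. Set

$$z_t=\mathbb E[\pi\mid\mathscr F_{t-1}],\qquad\lambda_{k,t}=\int\varphi_{k,t}\,d\nu,\qquad\ell_t=\int\sum_k\varphi_{k,t}\,\Delta_k\,d\nu .$$

Then $r_t=\mathbb E_\theta[\ell_t]$. We may assume that $\Theta_L$ is nonempty. Let $D$ be the set of mean vectors of instances in $\Theta_L$, and let $\delta(z)$ be the distance from $z$ to $D$. Define

$$E_t=\Big\{\min_k\lambda_{k,t}\ge\frac1{4L},\ \delta(z_t)\le\rho_t\Big\}\in\mathscr F_{t-1},\qquad\alpha_t=\big(\ell(z_t)-\ell_t\big)\,\mathbb I(E_t).$$

Thus $\alpha_t$ is the gain over the greedy decision on the event $E_t$. Finally, let $g(x)=x\log x-x$, with $g(0)=0$. This function is convex, decreasing, and nonpositive on $[0,1]$.

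LEMMA 5. (Gain and information). *For a measurable set $B$ of instances, let $Z=\mathbb P(\theta\in B\mid\mathscr F_{t-1})$ and $Z'=\mathbb P(\theta\in B\mid\mathscr F_t)$. Then*

$$\mathbb E[\mathbb I(\theta\in B)\,\alpha_t]\le12L^2\,\mathbb E[g(Z')-g(Z)]+2L\,\mathbb E\big[\mathbb I(\theta\in B)\min\{\delta(z_t),\rho_t\}^2\big].$$

The last term arises because (ii) may fail at the estimate $z_t$, for example when an estimated boundary falls on an atom of the cost. The set $D$ may be nowhere dense, so $z_t$ need not eventually lie in it. The obvious bound on this term is of order $1/t$, which is as large as the regret we want to measure. The next lemma shows that the term is nevertheless summable on average.

LEMMA 6. $\displaystyle\int_{\Theta_L}\sum_{t\ge1}\mathbb E\big[\delta(\pi+W/\sqrt t)^2\big]\,d\Lambda\le C$, *where the expectation is over $W$.*

Lemma 1 and Theorems 1 and 2 immediately give the following result.

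COROLLARY 1. *Under Assumptions 1 and 2, fix any policy. At almost every instance without inferior prices, its regret is at least $\Psi(T)-O(1)$, and the regret of Algorithm 1 is $\Psi(T)+O(1)$. At these instances, Algorithm 1 has bounded regret if $\int d\nu/\Delta<\infty$, and the given policy has unbounded regret if $\int d\nu/\Delta=\infty$.*

For a common cost, $\Psi$ takes a simpler form. Write

$$\mu_k(c)-\mu_{k+1}(c)=s_k(x_k-c),\qquad s_k=\frac{\pi_k}{p_k}-\frac{\pi_{k+1}}{p_{k+1}} .$$

Here $s_k$ is the drop in expected demand, and $x_k$ is the cost at which the two prices break even. Define

$$\sigma_k^2=\sum_{j\in\{k,k+1\}}\frac{a_j(x_k)^2v_j}{q_j},\qquad U(x,M)=\int\min\left\{\frac1{|c-x|},M\right\}\nu(dc).$$

PROPOSITION 2. *For a common cost and $\theta\in\Theta_L$, we have $1/C\le s_k\le C$. The points $0,x_1,\dots,x_{K-1},\bar c$ increase with spacings at least $1/C$. For all $T\ge1$,*

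$$\left|\Psi(T)-\sum_{k<K}\frac{\sigma_k^2}{2s_k}\,U\big(x_k,s_k\sqrt T\big)\right|\le C.$$

### 4.3. Discrete Cost

Now let the cost take the levels $b_1,b_2,\dots$ with positive probabilities $w_1,w_2,\dots$. The list may be finite or infinite. The entropy and its truncation are

$$H=\sum_nw_n\log\frac1{w_n},\qquad H(M)=\sum_nw_n\log\min\left\{\frac1{w_n},M\right\}.$$

THEOREM 3. (Arbitrary levels). *Under Assumptions 1 and 2, for every $\varepsilon>0$ and every discrete cost with $H<\infty$, Algorithm 1 satisfies*

$$\Lambda\Big\{\min_kq_k\ge\varepsilon,\ \ \sup_T\mathbf R(T)>C_\varepsilon(1+H)\Big\}\le\varepsilon.$$

A converse cannot hold for all placements, since the levels might all lie far from the break-even costs. It holds in a sharp form for typical placements. We draw the levels once, before selling starts, and the policy may know them.

LEMMA 7. *Let the levels be i.i.d. uniform on $[0,\bar c]$, and let $x\in[\eta,\bar c-\eta]$ with $\eta>0$. Put*

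$$Q(x)=\sup_{M\ge1}\Big|U(x,M)-\frac2{\bar c}H(M)\Big|.$$

*Then $\mathbb E\sqrt{Q(x)}$ is bounded by a constant that depends only on $\eta$ and $\bar c$.*

THEOREM 4. (Random levels). *Under Assumptions 1 and 2, consider a common cost with arbitrary probabilities $(w_n)$. Draw the levels i.i.d. uniformly from $[0,\bar c]$, and draw $\theta$ independently from $\Lambda$. When no price is inferior, let*

$$\kappa=\frac1{\bar c}\sum_{k<K}\frac{\sigma_k^2}{s_k}.$$

*For every $\varepsilon>0$, Algorithm 1 satisfies*

$$\mathbb P\Big(\min_kq_k\ge\varepsilon,\ \ \sup_T\big|\mathbf R(T)-\kappa H(\sqrt T)\big|>C_\varepsilon\Big)\le\varepsilon,$$

*and every policy, which may depend measurably on the levels, satisfies*

$$\mathbb P\Big(\min_kq_k\ge\varepsilon,\ \ \sup_T\big(\kappa H(\sqrt T)-\mathbf R(T)\big)>C_\varepsilon\Big)\le\varepsilon.$$

*The constant $C_\varepsilon$ does not depend on $(w_n)$.*

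COROLLARY 2. (Entropy criterion). *Under Assumptions 1 and 2, fix the probabilities $(w_n)$ of a common cost.*

(a) *If $H<\infty$, then for every placement of the levels, Algorithm 1 has bounded regret at almost every instance without inferior prices.*

(b) *If $H=\infty$, then for almost every placement, every policy has $\mathbf R(T)\ge\kappa H(\sqrt T)-O(1)\to\infty$ at almost every instance without inferior prices. Algorithm 1 attains this bound up to an additive constant.*

In part (b), the levels are almost surely dense. Hence no price is inferior whenever all $s_k>0$ and $0<x_1<\dots<x_{K-1}<\bar c$. If zero demand is possible at each price, these conditions describe a nonempty open set of instances.

## 5. Examples

The examples have a common cost, and Assumptions 1 and 2 remain in force. Unless stated otherwise, the claims refer to almost every instance without inferior prices.

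### 5.1. Discrete Costs

*Finitely many levels.* Take $m$ equally likely levels, placed at random. In the sense of Theorem 4, the optimal regret is

$$\kappa\min\Big\{\frac12\log T,\ \log m\Big\}+O(1),$$

uniformly in $m$ and $T$. It grows logarithmically until $T$ is about $m^2$, and then stays near $\kappa\log m$.

For a sense of scale, take the prices $(4,7)$ and the Bernoulli revenues with means $(0.6,0.4)$ used by Zhong et al., with $\bar c=4$. Then $s_1=13/140$ and $x_1=28/13$. As $m$ grows, $q_1\to7/13$ and $\kappa$ tends to approximately $0.93$.

*Intermediate rates.* Let $w_n$ be proportional to $n^{-1}(\log n)^{a-2}$ for $n\ge2$, and place the levels at random. Then $H(M)$ is of the order of $\sum_nw_n\min\{\log n,\log M\}$. The optimal regret is therefore $\Theta((\log T)^a)$ for $0<a<1$ and $\Theta(\log\log T)$ for $a=0$. It is bounded for $a<0$.

*Quotes of varying precision.* This example needs no random placement. Each quote has a random number $N\ge1$ of decimal digits. Given $N=n$, the cost is uniform on $\{i\,\bar c\,10^{-n}:1\le i\le10^n\}$.

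If $\mathbb E[N]<\infty$, then $N$ has finite entropy and so does the cost. Conversely, fix $x\in(0,\bar c)$. At least half of the $n$th grid lies on one side of $x$. The $i$th nearest point on that side is within $i\,\bar c\,10^{-n}$ of $x$. Hence

$$\mathbb E\big[\,|c-x|^{-1}\mid N=n\big]\ge\frac1{\bar c}\sum_{i\le10^n/2}\frac1i\ge\frac n{\bar c}.$$

By Corollary 1, Proposition 2, and Theorem 3, bounded regret is attainable exactly when the expected number of digits is finite.

In particular, $\mathbb P(N=n)\propto n^{-3}$ permits bounded regret, while $\mathbb P(N=n)\propto n^{-2}$ does not. In both cases, counting the grids with spacing at most $y$ shows that $\nu(|c-x|\le y)$ is at least of order $y/\log^2(1/y)$. Neither cost has a margin exponent above one.

### 5.2. Continuous Cost

Let $f$ be the density of the absolutely continuous part of $\nu$. Since $U(x,M)=\int_0^M\nu(|c-x|<1/y)\,dy$, fact (A1) gives $U(x,M)=(2f(x)+o(1))\log M$ for almost every $x$. Each $x_k$ has a density under $\Lambda$. The optimal regret is therefore

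$$\left(\sum_{k<K}\frac{f(x_k)\,\sigma_k^2}{2s_k}+o(1)\right)\log T .$$

For a positive density, the $\log T$ order of the forced sampling policy of Zhong et al. cannot be improved. Every singular cost gives regret $o(\log T)$. A cost without atoms can even give bounded regret. For the Cantor distribution on $[0,\bar c]$, almost every $x_k$ has positive distance from the support.

## 6. Concluding Remarks

For i.i.d. costs, finitely supported demands, and almost every instance without inferior prices, we have found the optimal regret up to an additive constant. A discrete cost does not by itself make regret bounded. Finite entropy does, and no weaker condition on the probabilities suffices.

Three matters remain open. We have not treated costs that are dependent over time. With inferior prices, we prove only an $O(\log T)$ upper bound. Finally, our additive constants have not been optimized, and they may be large over short horizons.

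## Appendix A. Known Results

We use the inequalities of Hoeffding, Kolmogorov, Doob, and Pinsker, together with the following facts.

**(A1)** (Rudin 1987, Chapter 7.) Let $m$ be a measure on $\mathbb R^n$ of mass at most one, and let $m^*(x)=\sup_{r>0}r^{-n}m\{y:\|y-x\|\le r\}$. The set $\{m^*>u\}$ has Lebesgue measure at most $C_n/u$, where $C_n$ depends only on $n$. For $n=1$ and almost every $x$, the ratio $m((x-r,x+r))/(2r)$ converges, as $r\to0$, to the density of the absolutely continuous part of $m$.

**(A2)** (Goldstein 2010, Theorem 1.1 and Equation (16).) Let $S_m$ be a sum of $m$ i.i.d. copies of a centered variable $X$ with variance $v>0$. There is a coupling with a standard normal $\gamma$ such that $\mathbb E|S_m/\sqrt{mv}-\gamma|\le\mathbb E|X|^3/(v^{3/2}\sqrt m)$.

**(A3)** (Symmetrization; Ledoux and Talagrand 1991, Chapters 4 and 6.) Let $Y_1,\dots,Y_N$ be independent integrable random functions on a finite set. Let $\gamma_1,\dots,\gamma_N$ be i.i.d. standard normals independent of them. Then
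$$\mathbb E\max\Big|\sum_n(Y_n-\mathbb EY_n)\Big|\le\sqrt{2\pi}\,\mathbb E\max\Big|\sum_n\gamma_nY_n\Big|.$$

**(A4)** (Sudakov–Fernique; Vershynin 2018, Theorem 7.2.11.) If centered Gaussian vectors satisfy $\mathbb E(X_i-X_j)^2\le\mathbb E(X'_i-X'_j)^2$ for all $i,j$, then $\mathbb E\max_iX_i\le\mathbb E\max_iX'_i$.

## Appendix B. Proofs of Lemmas

**Proof of Lemma 1.** Choose $\underline v>0$ such that $\Lambda(\min_kv_k<\underline v)\le\varepsilon/2$. The remaining instances have $\pi\in[\underline v,1]^K$.

For distinct $i,j,k$, restrict $\nu$ to $\{a_i>0\}$. Let $m_{ij}$ and $m_{ijk}$ be its images under $a_j/a_i$ and $(a_j/a_i,a_k/a_i)$. If $i=i^*(c)$, then $a_i(c)\ge\mu_i(c)\ge a_0\underline v$. Hence

$$\left|\frac{a_j(c)}{a_i(c)}-\frac{\pi_i}{\pi_j}\right|=\frac{\Delta_j(c)}{a_i(c)\pi_j}\le\frac{\Delta_j(c)}{a_0\underline v^2}.$$

It follows that

$$\nu(\Delta\le y)\le\frac{y}{a_0\underline v^2}\sum_{i,j}m_{ij}^*\Big(\frac{\pi_i}{\pi_j}\Big),\qquad\nu(\Delta'\le y)\le\frac{y^2}{a_0^2\underline v^4}\sum_{i,j,k}m_{ijk}^*\Big(\frac{\pi_i}{\pi_j},\frac{\pi_i}{\pi_k}\Big).$$

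Under $\Lambda$ restricted to $\pi\in[\underline v,1]^K$, the arguments of these maximal functions have bounded densities. By (A1), the remaining instances that violate (ii) or (iii) have measure at most $C_\varepsilon/L$. Taking $L\ge\max\{2,1/\varepsilon,1/\underline v,2C_\varepsilon/\varepsilon\}$ proves the second claim. The estimates for (ii) and (iii) did not involve the $q_k$, so letting $\varepsilon\to0$ proves the first. ∎

**Proof of Lemma 2.** We may assume that $t$ is large. On $\Theta_L$ we have $a_{i^*(c)}(c)\ge a_0/L$, and hence

$$1/C\le\sigma(c)\le C.\tag{5}$$

*Step 1: sample sizes.* If $I_s\ne i^*(c_s)$, then either $\Delta(c_s)\le t^{-1/4}$ or the loss in period $s$ exceeds $t^{-1/4}$. The expected number of such $s<t$ is therefore at most

$$Lt^{3/4}+t^{1/4}\mathbf R(t)\le Ct^{3/4}.$$

The number of $s<t$ with $i^*(c_s)=k$ is binomial with parameters $t-1$ and $q_k$. With $m_k=\lfloor q_kt\rfloor$, we obtain $\mathbb E_\theta|T_k(t-1)-m_k|\le Ct^{3/4}$.

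*Step 2: coupling.* This step is a quantitative form of the argument of Anscombe (1952). Put $S_{k,n}=\sum_{i\le n}(\Pi_k^i-\pi_k)$. By the inequalities of Markov, Kolmogorov, and Chebyshev, respectively, each of the bounds

$$|T_k(t-1)-m_k|\le t^{7/8},\qquad\max_{|n-m_k|\le t^{7/8}}|S_{k,n}-S_{k,m_k}|\le t^{11/24},\qquad|S_{k,m_k}|\le t^{13/24}$$

fails with probability at most $Ct^{-1/24}$. When all three hold,

$$\left|\sqrt t\,(z_{k,t}-\pi_k)-\frac{S_{k,m_k}}{q_k\sqrt t}\right|\le Ct^{-1/24}.$$

The variables $S_{k,m_k}$ are independent across $k$. Applying (A2) to each of them, we can construct $W$ on an extension of the probability space so that

$$\mathbb P_\theta\big(\|\sqrt t\,(z_t-\pi)-W\|>Ct^{-1/24}\big)\le Ct^{-1/24}.\tag{6}$$

In particular, $\mathbb P_\theta(G_t^c)\le Ct^{-1/24}$.

*Step 3: proof of (3).* Both terms in (3) are integrals over $c$. We split the costs into three groups.

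- Costs with $\Delta>2\rho_t$ contribute nothing to the first term. By (5), they contribute at most $\Phi(-\log t/C)$ to $\psi_t$.
- Costs with $\Delta'\le2\rho_t$ contribute at most $2\rho_t\cdot4L\rho_t^2$ to either term, by (iii).
- Suppose that $\Delta\le2\rho_t<\Delta'$, and write $i=i^*(c)$ and $j=j^*(c)$. On $G_t$, the index $i^*(c;z_t)$ is $j$ if $a_j(z_{j,t}-\pi_j)-a_i(z_{i,t}-\pi_i)>\Delta$, and it is $i$ if the reverse strict inequality holds. The variable $a_jW_j-a_iW_i$ is $N(0,\sigma^2(c))$, and its density is bounded by (5). By (6), the probability of $G_t\cap\{i^*(c;z_t)=j\}$ is within $Ct^{-1/24}$ of $\Phi(-\sqrt t\Delta/\sigma)$. By (ii), the resulting error is at most $Ct^{-1/24}\cdot4L\rho_t^2$.

Each of the three errors is at most $Ce_t$.

*Step 4: proof of (4).* The exceptional event in (6) contributes at most $Ct^{-1/24}\rho_t^2$. Outside it, $\delta(z_t)^2\le2\delta(\pi+W/\sqrt t)^2+Ct^{-13/12}$, because $\delta$ is 1-Lipschitz. ∎

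**Proof of Lemma 3.** Let $\chi(u)=\int_0^u\Phi(-\sqrt y)\,dy$. Then $\chi(\infty)=1/2$, $\chi(u)\le u/2$, and $1/2-\chi(u)\le C/u$. For a fixed cost, monotonicity in $t$ gives

$$\left|\sum_{t\le T}\Delta\,\Phi\Big(-\frac{\sqrt t\Delta}{\sigma}\Big)-\frac{\sigma^2}{\Delta}\chi\Big(\frac{T\Delta^2}{\sigma^2}\Big)\right|\le1.$$

We compare the second expression with $\frac12\sigma^2\min\{1/\Delta,\sqrt T\}$. On $\{\Delta\le T^{-1/2}\}$ both are at most $C\sqrt T$, and this set has probability at most $L/\sqrt T$. Elsewhere they differ by at most $C/(T\Delta^3)$, and

$$\int_{\Delta>T^{-1/2}}\Delta^{-3}\,d\nu\le\int_{T^{-1/2}}^\infty3y^{-4}\,Ly\,dy=\frac32LT.$$

This proves the first claim. For the second,

$$\Psi(T)\le C\int_0^{\sqrt T}\nu(\Delta<1/y)\,dy\le C(1+L\log\sqrt T).\qquad∎$$

**Proof of Lemma 4.** Let $\mathbf A_t$ be the event that $|S_{j,n}|/n\le\sqrt{2\log t/n}$ for all $j$ and all $n\le t$. Hoeffding's inequality gives $\mathbb P_\theta(\mathbf A_t^c)\le2Kt^{-3}$. On $\mathbf A_t$, for every $j$,

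$$\pi_j-t^{-1/4}\sqrt{2\log t}\le u_{j,t}\le\pi_j+2\sqrt{\frac{2\log t}{T_j(t-1)}}.$$

Fix $h>0$, and let $t>K$ be so large that $t^{-1/4}\sqrt{2\log t}\le h/2$. On $\mathbf A_t$, selecting a price $p_j$ with gap at least $h$ requires $u_{j,t}-\pi_j\ge h/2$. Therefore, on $\mathbf A_t$,

$$I_t=j\ \text{ and }\ \Delta_j(c_t)\ge h\quad\Longrightarrow\quad T_j(t-1)\le32h^{-2}\log t.\tag{7}$$

Now take $h=1/(2L^2)$. By (ii),

$$\nu\{c:i^*(c)=k,\ \Delta(c)>h\}\ge\frac1{2L}.\tag{8}$$

With probability at least $1-Ct^{-2}$, the event $\mathbf A_s$ holds for all $s\in[t/2,t)$, and at least $t/(6L)$ of these periods have a cost in the set in (8). By (7), a price other than $p_k$ is selected in at most $32Kh^{-2}\log t$ of the latter periods. For large $t$, at least $t/(8L)$ periods remain. ∎

**Proof of Lemma 5.** Condition on $\mathscr F_{t-1}$. The case $Z=0$ contributes nothing, so assume that $Z>0$. Let $y=\mathbb E[\pi\mid\mathscr F_{t-1},\theta\in B]$ and $\eta=\|y-z_t\|$.

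*The gain.* With $i=i^*(c;z_t)$, we have

$$\ell(z_t)-\ell_t=\int\sum_k\varphi_{k,t}(c)\,\big(\pi_ka_k(c)-\pi_ia_i(c)\big)\,\nu(dc).$$

This is linear in $\pi$ with $\mathscr F_{t-1}$-measurable coefficients. Taking its expectation given $\theta\in B$ replaces $\pi$ by $y$. For $k\ne i$, we have $y_ka_k-y_ia_i\le2\eta-\Delta(c;z_t)$. Thus

$$\mathbb E[\ell(z_t)-\ell_t\mid\mathscr F_{t-1},\theta\in B]\le2\eta\,\nu\{c:\Delta(c;z_t)\le2\eta\}.$$

The map $z\mapsto\Delta(c;z)$ is 2-Lipschitz, and (ii) holds at every point of $D$. The last probability is therefore at most $L(2\eta+2\delta(z_t))$. Since $4\eta\delta\le2\eta^2+2\delta^2$, we obtain

$$\mathbb E[\mathbb I(\theta\in B)\,\alpha_t\mid\mathscr F_{t-1}]\le6LZ\eta^2\,\mathbb I(E_t)+2LZ\min\{\delta(z_t),\rho_t\}^2.\tag{9}$$

*The information.* Let $P_k=\mathbb E[\theta_k\mid\mathscr F_{t-1}]$ and $P_k^B=\mathbb E[\theta_k\mid\mathscr F_{t-1},\theta\in B]$. These are distributions on $\mathcal X_k$ with means $z_{k,t}$ and $y_k$.

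Given $\mathscr F_{t-1}$, the pair $(c_t,I_t)$ is independent of $\theta$. If $I_t=k$ and the revenue is $x$, Bayes' rule gives $Z'=ZP_k^B(x)/P_k(x)$. Using $\mathbb E[Z'\mid\mathscr F_{t-1}]=Z$ and Pinsker's inequality,

$$\mathbb E[g(Z')-g(Z)\mid\mathscr F_{t-1}]=Z\sum_k\lambda_{k,t}\,\mathrm{KL}(P_k^B\|P_k)\ge2Z\sum_k\lambda_{k,t}(y_k-z_{k,t})^2\ge\frac{Z\eta^2}{2L}\,\mathbb I(E_t).$$

Substitute this into (9) and take expectations. ∎

**Proof of Lemma 6.** On $\Theta_L$, the variances of the $W_k$ lie in $[1/L,L]$. The density of $W/\sqrt t$ at $u$ is thus at most $Ct^{K/2}e^{-t\|u\|^2/(2L)}$. The sum of these bounds over $t\ge1$ is at most $C\|u\|^{-K-2}e^{-\|u\|^2/(4L)}$.

The vector $\pi$ has a bounded density under $\Lambda$, and $\|z-\pi\|\ge\delta(z)$ for $\pi\in D$. By Tonelli's theorem, the quantity to be bounded is at most

$$C\int_{\delta(z)>0}\delta(z)^2e^{-\delta(z)^2/(4L)}\int_{\|u\|\ge\delta(z)}\|u\|^{-K-2}\,du\,dz\le C\int_{\mathbb R^K}e^{-\delta(z)^2/(4L)}\,dz.$$

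The last integral is at most $C$, because $D\subset[0,1]^K$. ∎

**Proof of Lemma 7.** In this proof, constants depend only on $\eta$ and $\bar c$. Let $\xi_n=1/|b_n-x|$. Then $\mathbb P(\xi_n>y)\le2/(\bar cy)$, with equality for $y\ge1/\eta$. For $M\ge0$, define

$$Y_n(M)=w_n\min\{\xi_n,M,1/w_n\},\qquad V(M)=\sum_nY_n(M),\qquad J=\sum_nw_n\xi_n\,\mathbb I(w_n\xi_n>1).$$

*Large terms.* We have $0\le U(x,M)-V(M)\le J$. The tail bound and the subadditivity of the square root give

$$\mathbb E\sqrt J\le\sum_n\mathbb E\big[\sqrt{w_n\xi_n}\,\mathbb I(w_n\xi_n>1)\big]\le C\sum_nw_n=C.\tag{10}$$

*The mean.* Integrating the tail gives $|\mathbb E\min\{\xi_n,M\}-(2/\bar c)\log M|\le C$ for all $M\ge1$. Applying this with $\min\{M,1/w_n\}$ in place of $M$ yields

$$\sup_{M\ge1}\big|\mathbb EV(M)-(2/\bar c)H(M)\big|\le C.$$

*The fluctuation.* Restrict for the moment to finitely many indices $n$ and finitely many values of $M$, including zero. Condition on the levels. With i.i.d. standard normals $\gamma_n$, put

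$$X(M)=\sum_n\gamma_nY_n(M),\qquad\zeta(M)=\sum_nY_n(M)^2.$$

Each $Y_n$ is nonnegative and nondecreasing. Hence, for $M\le M'$,

$$\mathbb E\big(X(M')-X(M)\big)^2=\sum_n\big(Y_n(M')-Y_n(M)\big)^2\le\zeta(M')-\zeta(M).$$

Use (A4) to compare $X$ with a Brownian motion evaluated at the times $\zeta(M)$. This gives $\mathbb E\max X\le\sqrt{\zeta(\infty)}$. Since $X(0)=0$ and $X$ is symmetric, $\mathbb E\max|X|\le2\sqrt{\zeta(\infty)}$.

Now average over the levels. We have

$$\mathbb E[Y_n(\infty)^2]=\int_0^12y\,\mathbb P(w_n\xi_n>y)\,dy\le4w_n/\bar c,$$

so $\mathbb E\zeta(\infty)\le4/\bar c$. Apply (A3), and then remove the two finiteness restrictions. This is justified by $Y_n(M)\le w_nM$ and by continuity in $M$. We obtain

$$\mathbb E\sup_M|V(M)-\mathbb EV(M)|\le C.$$

The three estimates together prove the lemma. ∎

## Appendix C. Proofs of Propositions

**Proof of Proposition 1.** Increase $L$ so that every non-inferior price has $q_k\ge1/L$. By (7) with $h=r$, inferior prices are selected $O(\log T)$ times in expectation.

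Let $\omega_t=\max_k\sup_{n\ge t/(8L)}|S_{k,n}|/n$. Sample means form a reversed martingale, so Doob's inequality gives $\mathbb E_\theta[\omega_t^2]\le C/t$. By Lemma 4, for large $t$ and with probability at least $1-Ct^{-2}$, every non-inferior price has no bonus and satisfies $|u_{k,t}-\pi_k|\le\omega_t$.

By (ii), the best price is almost surely non-inferior. On the event just described, selecting a non-inferior price therefore loses at most $2\omega_t\,\mathbb I(\Delta(c_t)\le2\omega_t)$. Since $c_t$ is independent of $\omega_t$, this has expectation at most $4L\,\mathbb E_\theta[\omega_t^2]\le C/t$. Summing over $t$ proves the regret bound.

For the last claim, (ii) is covered by Lemma 1. Fix positive values for all means except $\pi_j$. If $p_j$ is inferior at a value $\pi_j'$, then at every $\pi_j\in(0,\pi_j')$ it has gap at least $(1-\pi_j/\pi_j')\,a_0\min_k\pi_k>0$ with $\nu$-probability one. The gap condition for $p_j$ thus fails for at most one positive value of $\pi_j$. Fubini's theorem completes the proof. ∎

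**Proof of Proposition 2.** For $j>k$, the ratio $\mu_j/\mu_k$ increases with $c$. The best price is therefore nondecreasing in $c$. By (8), there are costs $y_1<\dots<y_K$ in $[0,\bar c]$ such that $p_k$ is best at $y_k$ by more than $h=1/(2L^2)$.

The function $\mu_k-\mu_{k+1}$ exceeds $h$ at $y_k$ and is below $-h$ at $y_{k+1}$. Hence

$$2h/\bar c\le s_k\le1/p_1,\qquad y_k+hp_1\le x_k\le y_{k+1}-hp_1 .$$

This proves the first two claims.

Because the $x_k$ increase, the sequence $\mu_1(c),\dots,\mu_K(c)$ is unimodal. Thus $\Delta(c)=s_k|c-x_k|$ for some $k$. Choose $\eta=1/C$ small enough that the intervals $[x_k-\eta,x_k+\eta]$ are disjoint and that $p_k$ and $p_{k+1}$ are the two best prices on the $k$th interval.

On that interval, $\Delta(c)=s_k|c-x_k|$ and $|\sigma^2(c)-\sigma_k^2|\le C|c-x_k|$. Outside all the intervals, $\Delta\ge1/C$. Consequently, for every $c\in[0,\bar c]$,

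$$\left|\sigma^2(c)\min\Big\{\frac1{\Delta(c)},\sqrt T\Big\}-\sum_{k<K}\frac{\sigma_k^2}{s_k}\min\Big\{\frac1{|c-x_k|},s_k\sqrt T\Big\}\right|\le C.$$

Integrating against $\nu$ gives the result. ∎

## Appendix D. Proofs of Theorems

**Proof of Theorem 1.** By Lemma 4, with probability at least $1-Ct^{-2}$, the event $\mathbf A_t$ holds and $T_k(t-1)\ge t/(8L)$ for all $k$. For large $t$, this implies $u_t=\bar\pi_t$ and $\|\bar\pi_t-\pi\|\le\rho_t$. Taking $z_t=\bar\pi_t$ in the definition of $G_t$, we get

$$\big|r_t-\mathbb E_\theta[\ell(\bar\pi_t)\mathbb I(G_t)]\big|\le Ct^{-2}.$$

By (2), $r_t\le4L\rho_t^2+Ct^{-2}$. Hence $\mathbf R(t)\le C(1+\log^3t)\le\sqrt t$ for large $t$. Lemma 2 now gives $|r_t-\psi_t|\le Ce_t$. Sum over $t$ and apply Lemma 3. ∎

**Proof of Theorem 2.** The posterior distribution of $\theta$ is a product of Dirichlet distributions. With $n=T_k(t-1)$,

$$z_{k,t}=\frac{\sum_{x\in\mathcal X_k}x+\sum_{i\le n}\Pi_k^i}{|\mathcal X_k|+n}.$$

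So $z_t$ satisfies the condition on the estimator in Lemma 2.

*Step 1: comparison with the greedy decision.* We claim that for $\theta\in\Theta_L$ and large $t$,

$$\ell(z_t)\,\mathbb I(G_t)-\ell_t\le\alpha_t.$$

On $E_t$, this follows from $\ell\ge0$. Outside $E_t$, the right side is zero, and there are two cases. If $\delta(z_t)>\rho_t$, then $G_t$ fails because $\pi\in D$. If $\lambda_{k,t}<1/(4L)$ for some $k$, then (8) gives $\ell_t\ge1/(8L^3)$, whereas (2) gives $\ell(z_t)\mathbb I(G_t)\le4L\rho_t^2$. In both cases the left side is nonpositive.

Taking expectations and using (3), we obtain

$$\psi_t-r_t\le\mathbb E_\theta[\alpha_t]+Ce_t\qquad\text{if }\theta\in\Theta_L\text{ and }\mathbf R(t)\le\sqrt t.\tag{11}$$

Small $t$ are covered by increasing $C$.

*Step 2: a horizon for each instance.* Fix $\bar T$, and put $\Gamma(T)=\sum_{t\le T}(\psi_t-r_t)$. Let $\tau_1(\theta)$ be the smallest maximizer of $\Gamma$ on $\{0,\dots,\bar T\}$. Let $\tau_0(\theta)$ be the largest $t\le\tau_1(\theta)$ with $\mathbf R(t)\ge\sqrt t$. It exists because $t=0$ qualifies. Both times are measurable functions of $\theta$ alone.

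Lemma 3 gives $\Gamma(\tau_0)\le C\log(1+\tau_0)-\sqrt{\tau_0}$. For $\tau_0<t\le\tau_1$ we have $\mathbf R(t)<\sqrt t$, so (11) applies. Hence, on $\Theta_L$,

$$\Gamma(\tau_1)\le C+C\log(1+\tau_0)-\sqrt{\tau_0}+\sum_{\tau_0<t\le\tau_1}\mathbb E_\theta[\alpha_t].\tag{12}$$

*Step 3: the total gain.* For $t>n\ge0$, let

$$B_{n,t}=\{\theta\in\Theta_L:\tau_0=n,\ \tau_1\ge t\},\qquad\beta_n=\Lambda(B_{n,n+1}).$$

The integral over $\Theta_L$ of the last sum in (12) equals $\sum_n\sum_{t>n}\mathbb E[\mathbb I(\theta\in B_{n,t})\,\alpha_t]$. Apply Lemma 5 to each term.

For fixed $t$, the sets $B_{n,t}$ are disjoint, and $\mathbf R(t)<\sqrt t$ on each of them. By (4) and Lemma 6, the distance terms add up to at most $C$.

For the information terms, fix $n$ and write

$$Z_t=\mathbb P(\theta\in B_{n,t}\mid\mathscr F_{t-1}),\qquad Z_t'=\mathbb P(\theta\in B_{n,t}\mid\mathscr F_t).$$

Since $B_{n,t+1}\subset B_{n,t}$, we have $Z_{t+1}\le Z_t'$, and so $g(Z_t')\le g(Z_{t+1})$. The resulting sum telescopes. Using $g\le0$ and Jensen's inequality,

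$$\sum_{t>n}\mathbb E[g(Z_t')-g(Z_t)]\le-\mathbb E[g(Z_{n+1})]\le\beta_n\log\frac e{\beta_n}\le2\beta_n\log(1+n)+\frac1{(1+n)^2}.$$

The last step is the inequality $\beta\log(y/\beta)\le y-\beta$ with $y=(1+n)^{-2}$. Summing over $n$ bounds the information terms by $C+C\int_{\Theta_L}\log(1+\tau_0)\,d\Lambda$.

*Step 4: conclusion.* Integrating (12) now gives

$$\int_{\Theta_L}\max_{0\le T\le\bar T}\Gamma(T)\,d\Lambda\le C+\int_{\Theta_L}\big(C\log(1+\tau_0)-\sqrt{\tau_0}\big)\,d\Lambda.$$

The last integrand is bounded above by a constant that does not depend on $\bar T$. Let $\bar T\to\infty$ by monotone convergence, and use Lemma 3 to replace $\sum_{t\le T}\psi_t$ by $\Psi(T)$. ∎

**Proof of Theorem 3.** Take $L$ from Lemma 1 with $\varepsilon/2$ in place of $\varepsilon$. Put $\xi_n=1/\Delta(b_n)$ on $\Theta_L$, and $\xi_n=0$ elsewhere. Define $J$ from these variables as in the proof of Lemma 7. By Theorem 1 and (5), on $\Theta_L$,

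$$\sup_T\mathbf R(T)\le C+C\sum_nw_n\min\{\xi_n,1/w_n\}+CJ.$$

If $\xi_n>y$, then some pair $i\ne j$ satisfies $a_i(b_n)\ge a_0/L$ and $|\pi_ia_i(b_n)-\pi_ja_j(b_n)|<1/y$. Given the other means, this confines $\pi_i$ to an interval of length $C/y$. Hence $\Lambda(\xi_n>y)\le C/y$.

It follows that the middle sum has integral at most $C(1+H)$. The bound (10) uses only this tail estimate, so $\int\sqrt J\,d\Lambda\le C$. Markov's inequality completes the proof. ∎

**Proof of Theorem 4 and Corollary 2.** Take $L$ from Lemma 1 with $\varepsilon/4$ in place of $\varepsilon$. This choice does not depend on the levels.

We have $|H(s_k\sqrt T)-H(\sqrt T)|\le|\log s_k|$. On $\Theta_L$, the inequality $s_k\sqrt T<1$ is possible only for $T\le C$, and then $\Psi(T)$ and $\kappa H(\sqrt T)$ are both at most $C$. Proposition 2 therefore gives, on $\Theta_L$ and with $\eta=1/C$,

$$\sup_T\big|\Psi(T)-\kappa H(\sqrt T)\big|\le C+C\sum_{k<K}Q(x_k)\,\mathbb I(\eta\le x_k\le\bar c-\eta).$$

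The $x_k$ are functions of $\theta$, so they are independent of the levels. Lemma 7, Markov's inequality, and Lemma 1 yield

$$\mathbb P\Big(\min_kq_k\ge\varepsilon,\ \ \sup_T\big|\Psi(T)-\kappa H(\sqrt T)\big|>C_\varepsilon\Big)\le\frac\varepsilon2.\tag{13}$$

The first claim of Theorem 4 follows from (13), Lemma 1, and Theorem 1.

For the second claim, fix the levels. By Theorem 2 and Markov's inequality, the instances in $\Theta_L$ with $\sup_T(\Psi(T)-\mathbf R(T))>4C/\varepsilon$ have measure at most $\varepsilon/4$. Integrate over the levels, and combine this with Lemma 1 and (13).

Part (a) of Corollary 2 follows by letting $\varepsilon\to0$ in Theorem 3. For part (b), let $\varepsilon\to0$ in (13) and apply Fubini's theorem. For almost every placement, $\Psi(T)-\kappa H(\sqrt T)$ is then bounded at almost every instance without inferior prices. This set of placements does not depend on any policy. Corollary 1 gives the two regret bounds, and $H(\sqrt T)\to\infty$ by monotone convergence. ∎
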